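\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\setlist[itemize]{label=$\vartriangleright$}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Oracle Complexity of Convex Optimization\\
under $(L_0,L_1)$-Smoothness in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
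Suppose that a convex $(L_0,L_1)$-smooth function has a minimizer within distance $R$ of the starting point. When the dimension is unrestricted, reaching accuracy $\eps\le L_0R^2$ is known to take on the order of $S=\sqrt{L_0R^2/\eps}+L_1R$ first-order oracle calls. We find the complexity in each dimension $d\ge1$: the optimal number of calls $N$ of a deterministic method satisfies $1+N=\Theta\bigl(d\log(1+S/d)\bigr)$ with absolute constants. The upper bound is attained by an accelerated center-of-gravity method for a reweighted Gaussian measure, and it needs no function values. The lower bound is obtained from a chain on nested cubes that can be much longer than the dimension. It extends to randomized methods with $L_1R$ replaced by $L_1R/\sqrt{\log(e+L_1R)}$. In particular, the same formula gives the randomized complexity whenever $d\le L_1R/\log(e+L_1R)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

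This paper is about the problem
\[
 f(x)\to\min_{x\in\R^d}
\]
for a convex $(L_0,L_1)$-smooth function $f$ with minimum value $f^\ast=f(x^\ast)$. A method is given a starting point $x^0$ and a number $R\ge\norm{x^0-x^\ast}$, and it has to find $\hat x$ with $f(\hat x)-f^\ast\le\eps$. For $C^2$ functions, the smoothness condition of \citet{zhang} reads
\[
 \norm{\nabla^2f(x)}\le L_0+L_1\norm{\nabla f(x)} .
\]
It permits an initial optimality gap exponential in $L_1R$.

\citet{partI} showed that the oracle complexity of this problem, taken uniformly over all dimensions, is $\sqrt{L_0R^2/\eps}+L_1R$ up to logarithmic factors. Those factors have since been removed. Their hard functions need a new dimension for every oracle call. In a fixed dimension, on the other hand, the center-of-gravity method has only logarithmic dependence on $L_1R$. They left open what happens between these two extremes. We settle this question for deterministic methods.

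\paragraph{Notation.} Logarithms are natural, $\norm\cdot$ is the Euclidean norm, and $O$, $\Omega$, $\Theta$ hide absolute constants only. We write
\[
 S_0=\sqrt{\frac{L_0R^2}\eps},\qquad S=S_0+L_1R,\qquad T_d(s)=d\log\Bigl(1+\frac sd\Bigr).
\]

\paragraph{Main result.} Let $\N_d$ be the optimal number of oracle calls of a deterministic method in $\R^d$. For every $d\ge1$ and $L_0R^2\ge\eps$ we prove
\begin{equation}\label{eq:main}
 1+\N_d=\Theta\biggl(d\,\log\Bigl(1+\frac{\sqrt{L_0R^2/\eps}+L_1R}{d}\Bigr)\biggr)
\end{equation}
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). Thus the dimension-free bound is of the right order exactly when $d=\Omega(S)$, and beyond that point the complexity grows like $d\log(S/d)$. Our method sees only gradients, while the lower bound allows function values too. Table~\ref{tab:results} also lists what we prove for randomized methods. For them a factor of at most $\sqrt{\log(e+L_1R)}$ remains between our bounds in part of the parameter range.

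\paragraph{Upper and lower bounds.} The method has two stages. The first one cuts a Gaussian measure through its centroid until the gradient is moderate. The second one maintains a concave function that estimates the current optimality gap for each possible position of the minimizer. It reweights the Gaussian measure by this estimate and uses the centroid as the auxiliary point of an accelerated step. Every call reduces the total weight by a constant factor.

In the lower bound each coordinate is used many times. Two difficulties are specific to $L_1>0$. The permitted curvature depends on the gradient norm, so different links of the chain must not cancel in the gradient. Also, the smoothing must not lose a factor $\log d$, since that would change the answer when $d$ is close to $L_1R$. We handle the first by making opposite links active on disjoint sets, and the second by composing an entropy-type function with a well-conditioned convolution.

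\paragraph{Related work.} Accelerated methods for this class were developed by \citet{gorbunov}, \citet{vankov} and \citet{tyurin}, among others. The first version of \citet{partI} left a factor $\log^{3/2}(2+L_1R)$ between the dimension-free bounds. Its revised version proves the lower bound $\Omega(S)$, also for randomized methods, using a multiscale regularizer and a random embedding in high dimension. The logarithm in the upper bound was removed by \citet[Proposition~18]{lobanov} and \citet[Theorem~3.3]{partIV}. For functions with Lipschitz gradient, that is, for $L_1=0$, \citet{obozov} proved that the complexity in dimension $d$ is of order $1+T_d(S_0)$ for both deterministic and randomized methods.

We build on these works. Our first stage is a cutting-plane version of the first stage of \citet{partIV}, and cuts through a centroid go back to \citet{levin} and \citet{newman}. \citet{obozov} already query a point between the current solution and a cutting-plane center, obtain either descent or a cut with a margin, and use a potential with a logarithmic and a reciprocal term in the gap. Conjugation on a weighted simplex with geometrically decreasing slopes, and the function $\Phi$ of Section~\ref{sec:lower}, come from \citet{partI}. Nested cubes are due to \citet{ny}; see \citet{braun} for random signs and \citet{guzman} for the greedy choice of coordinates with increasing offsets. Guards and random offsets on nested cubes are used by \citet{obozov}.

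\paragraph{Comparison with known results.} For $L_1>0$, the best previous upper bound in dimension $d$ was $O(\min\{S,\,d\log(2dS)\})$. At $d\approx S/\log S$ it is of order $S$, whereas~\eqref{eq:main} is of order $S\log\log S/\log S$. The previous lower bounds involving $L_1$ never exceed $d$, so they miss an unbounded factor as $L_1R/d$ grows. The theorem of \citet{obozov} does not cover this class, because the Lipschitz constant of the gradient near $x^0$ can be of order $L_0e^{L_1R}$. Their method also uses function values, which ours avoids. In return, their method needs only $O(d^2)$ arithmetic operations per iteration. We count oracle calls only and do not optimize constants.

\paragraph{Organization.} Section~\ref{sec:setting} fixes the model. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and the lower bound, and Section~\ref{sec:conclusion} discusses what remains open. Two auxiliary lemmas are proved in Appendix~\ref{app:tools}.

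\begin{table}[ht]
\centering\small
\caption{Bounds on one plus the number of oracle calls, up to absolute constants, for $L_0R^2\ge\eps$. Here $\widetilde S=S_0+L_1R/\sqrt{\log(e+L_1R)}$.}\label{tab:results}
\smallskip
\begin{tabular}{@{}lllll@{}}
\toprule
Result & Methods & Condition & Lower & Upper\\
\midrule
\citet{partI,partIV} & randomized & $d$ unrestricted & $S$ & $S$\\
\citet{obozov} & randomized & $L_1=0$ & $T_d(S_0)$ & $T_d(S_0)$\\
\midrule
Theorems~\ref{thm:upper}, \ref{thm:lower} & deterministic & none & $T_d(S)$ & $T_d(S)$\\
Theorems~\ref{thm:upper}, \ref{thm:lower} & randomized & none & $T_d(\widetilde S)$ & $T_d(S)$\\
Corollary~\ref{cor:rand} & randomized & $d\le L_1R/\log(e+L_1R)$ & $T_d(S)$ & $T_d(S)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem setting}\label{sec:setting}

Throughout, $L_0,L_1,R,\eps>0$ and $x^0=0$.

\begin{definition}[Function class]
A convex differentiable function $f:\R^d\to\R$ belongs to $\F^d_{L_0,L_1}$ if
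\[
 \norm{\nabla f(x)-\nabla f(y)}\le\Bigl(L_0+L_1\sup_{u\in[x,y]}\norm{\nabla f(u)}\Bigr)\norm{x-y}\qquad\text{for all }x,y\in\R^d .
\]
It belongs to $\mathcal P^d_{\rm R}$ if, in addition, it has a minimizer $x^\ast$ with $\norm{x^\ast}\le R$.
\end{definition}

\begin{definition}[Oracle complexity]
An oracle call at $x\in\R^d$ returns $(f(x),\nabla f(x))$. A deterministic method knows $d,L_0,L_1,R,\eps$, and its queries and its output $\hat x$ are arbitrary functions of the earlier answers. We denote by $\N_d$ the least $N$ such that some deterministic method with at most $N$ calls achieves $f(\hat x)-f^\ast\le\eps$ for all $f\in\mathcal P^d_{\rm R}$. A randomized method has measurable rules that may also depend on a random seed independent of $f$. We define $\N_d^{\rm rand}$ in the same way, requiring success with probability at least $2/3$ for each $f$.
\end{definition}

Both complexities are nondecreasing in $d$, since a function may ignore some of its coordinates. The function $T_d$ is increasing, concave and subadditive, and
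\begin{equation}\label{eq:T}
 \log2\cdot\min\{d,s\}\le T_d(s)\le s .
\end{equation}

\section{Upper bound}\label{sec:upper}

In this section $f\in\mathcal P^d_{\rm R}$ and $S\ge1$. Set
\[
 T=T_d(S),\qquad \nu=\min\{d,S\},\qquad \sigma=\frac{R\sqrt\nu}S,\qquad \Delta=\frac{3R}\sigma\,\eps\, e^{2\sqrt\nu}.
\]
The length $\sigma$ is the margin with which all cuts will hold at $x^\ast$. From the definitions and~\eqref{eq:T},
\begin{equation}\label{eq:params}
 \sigma\le R,\qquad L_1\sigma\le\sqrt\nu,\qquad \frac{L_0\sigma^2}\eps\le\nu,\qquad 1\le\nu\le\frac32T,\qquad \nu\log\frac S\nu\le T .
\end{equation}
The first stage finds a point with optimality gap at most $\Delta$, and the second stage reduces the gap to $\eps$. Each takes $O(T)$ calls.

\subsection{Descent and growth}

The method uses two known consequences of smoothness. They are derived in Appendix~\ref{app:tools}.

\begin{lemma}[Descent and growth]\label{lem:descent}
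For $y\in\R^d$ and $g=\nabla f(y)$, let $y^+=y-\dfrac g{4(L_0+L_1\norm g)}$. Then
\[
 \text{\rm(a)}\quad f(y^+)\le f(y)-\frac{\norm g^2}{5(L_0+L_1\norm g)},\qquad\qquad
 \text{\rm(b)}\quad f(y)-f^\ast\le\eps\, e^{S\norm{y-x^\ast}/R}.
\]
\end{lemma}

\subsection{Log-concave measures and slabs}

We use three classical facts.
\begin{itemize}
\item \emph{Gr\"unbaum's inequality} \citep[Lemma~5.12]{lovasz}. Under a log-concave probability density, every half-space whose boundary passes through the centroid has probability at least $1/e$.
\item \emph{Pr\'ekopa's theorem} \citep{prekopa}. Integrating a log-concave function over some of its variables gives a log-concave function of the others.
\item \emph{\v Sid\'ak's inequality} \citep{sidak}. Under a centered Gaussian measure, the measure of a finite intersection of symmetric slabs is at least the product of their measures.
\end{itemize}

Let $\gamma$ be the Gaussian measure on $\R^d$ with mean zero and covariance $\tau^2I$, where $\tau^2=\sigma^2/9+R^2/d$. For nonzero vectors $g^0,\dots,g^{k-1}$ define
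\begin{equation}\label{eq:P}
 P_k=\bigl\{z\in\R^d:\ |\ip{g^i}{z-x^\ast}|\le\sigma\norm{g^i}\ \text{ for }0\le i<k\bigr\},\qquad P_0=\R^d .
\end{equation}
This set takes the place of the ball around $x^\ast$ in the usual volume argument. It is used in the analysis only.

\begin{lemma}[Measure of the slabs]\label{lem:slabs}
For any nonzero $g^0,\dots,g^{k-1}$ we have $\gamma(P_k)\ge e^{-9T-k/100}$.
\end{lemma}

The proof is in Appendix~\ref{app:tools}.

\subsection{First stage}

\begin{algorithm}[ht]
\caption{First stage: Gaussian center-of-gravity method}\label{alg:one}
\begin{algorithmic}[1]
\State $C_0=\R^d$
\For{$k=0,1,\dots$}
 \State $v^k$ is the centroid of $\gamma$ restricted to $C_k$
 \If{$\norm{v^k}>2R$}
  \State $g^k=v^k$
 \Else
  \State $g^k=\nabla f(v^k)$; \textbf{if} $\sigma\norm{g^k}\le\eps e^{2\sqrt\nu}$ \textbf{then return} $x'=v^k$
 \EndIf
 \State $C_{k+1}=C_k\cap\{z:\ip{g^k}{z-v^k}\le0\}$
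\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[First stage]\label{lem:one}
Algorithm~\ref{alg:one} makes at most $21T+1$ oracle calls, and $f(x')-f^\ast\le\Delta$.
\end{lemma}

\begin{proof}\leavevmode
\begin{itemize}
\item \emph{Margin.} Suppose that iteration $k$ makes a cut, and write $v=v^k$, $g=g^k$. We claim that $\ip g{v-x^\ast}\ge\sigma\norm g$. If $\norm v>2R$, then $\ip v{v-x^\ast}\ge R\norm v\ge\sigma\norm v$. Otherwise, convexity and Lemma~\ref{lem:descent}(b) at the point $x^\ast+2\sigma g/\norm g$ give
\[
 f(v)+\ip g{x^\ast-v}+2\sigma\norm g\le f^\ast+\eps e^{2\sqrt\nu}<f^\ast+\sigma\norm g .
\]
The claim follows because $f(v)\ge f^\ast$.
\item \emph{Number of cuts.} By the claim, $P_k\subset C_k$. In particular, all centroids exist. Lemma~\ref{lem:slabs} and Gr\"unbaum's inequality give
\[
 e^{-9T-k/100}\le\gamma(C_k)\le(1-1/e)^k\le e^{-0.45k},
\]
so at most $21T$ cuts are made.
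\item \emph{Output.} Since $\norm{x'-x^\ast}\le3R$, convexity gives $f(x')-f^\ast\le3R\norm{\nabla f(x')}\le\Delta$.\qedhere
\end{itemize}
\end{proof}

\subsection{Second stage}

Define
\[
 p=8+40L_1\sigma,\qquad q=320L_0\sigma^2,\qquad
 \omega(t)=\begin{cases}t^pe^{-q/t},&t>0,\\0,&t\le0.\end{cases}
\]
The function $\omega$ is continuous, nondecreasing and log-concave, and $(\log\omega)'(t)=p/t+q/t^2$ for $t>0$. Algorithm~\ref{alg:two} keeps a point $u^k$, a polyhedron $C_k$ and a concave function $D_k:\R^d\to\R$. One may think of $D_k(z)$ as a bound on $f(u^k)-f^\ast$ that is valid if the minimizer is near $z$. Put
\[
 W_k(h)=\int_{C_k}\omega\bigl(D_k(z)+h\bigr)\,d\gamma(z),\qquad h\in\R .
\]
If $W_k(0)>0$, let $\mu_k$ be the probability measure on $C_k$ with density $\omega(D_k)/W_k(0)$ with respect to $\gamma$.

\begin{algorithm}[ht]
\caption{Second stage: accelerated center-of-gravity method}\label{alg:two}
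\begin{algorithmic}[1]
\Require a point $x'$ with $f(x')-f^\ast\le\Delta$, number of iterations $N$
\State $u^0=x'$, $C_0=\R^d$, $D_0\equiv\Delta$
\For{$k=0,\dots,N-1$}
 \State \textbf{if} $W_k(0)=0$ \textbf{then return} $u^k$
 \State find $h>0$ with $W_k(h)=\frac98W_k(0)$ and $\delta>0$ with $p/\delta+q/\delta^2=1/h$
 \State $\theta=8h/\delta$, \ $v$ is the centroid of $\mu_k$, \ $y=(u^k+\theta v)/(1+\theta)$
 \State $g^k=\nabla f(y)$; \textbf{if} $g^k=0$ \textbf{then return} $y$
 \State $\ell(z)=\ip{g^k}{y-z}+\sigma\norm{g^k}$
 \If{$\ell(v)\le0$}
  \State $u^{k+1}=u^k$, \ $C_{k+1}=C_k\cap\{\ell\ge0\}$, \ $D_{k+1}=D_k$
 \Else
  \State $u^{k+1}=y^+$, \ $C_{k+1}=C_k$, \ $D_{k+1}(z)=\min\{D_k(z)+h-\theta\ell(v),\ \ell(z)\}$
 \EndIf
\EndFor
\State \Return $u^N$
\end{algorithmic}
\end{algorithm}

Each $D_k$ is a minimum of finitely many affine functions, one of which is constant. Hence it is concave and bounded above. It follows that $\mu_k$ has a log-concave density and that $W_k$ is finite and continuous. By Pr\'ekopa's theorem, $W_k$ is log-concave. If $W_k(0)>0$, then $W_k$ increases strictly to infinity on $[0,\infty)$, so $h$ and $\delta$ exist and are unique. Below, $P_k$ is the set~\eqref{eq:P} for the gradients of Algorithm~\ref{alg:two}.

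\begin{lemma}[Validity of the estimate]\label{lem:valid}
For every $k$ we have $P_k\subset C_k$, and $D_k(z)\ge f(u^k)-f^\ast$ for all $z\in P_k$.
\end{lemma}

\begin{proof}
This holds for $k=0$. Assume it for $k$, and write $g=g^k$, $G=\norm g$.
\begin{itemize}
\item \emph{The new affine function.} For $z\in P_{k+1}$, convexity and Lemma~\ref{lem:descent}(a) give
\[
 \ell(z)\ge\ip g{y-x^\ast}\ge f(y)-f^\ast\ge f(y^+)-f^\ast\ge0 .
\]
This settles the case $\ell(v)\le0$. In the other case it remains to show that
\begin{equation}\label{eq:change}
 f(y^+)\le f(u^k)+h-\theta\ell(v).
\end{equation}
\item \emph{Change of the function value.} Since $y-u^k=\theta(v-y)$, convexity gives
\[
 f(y)\le f(u^k)+\theta\ip g{v-y}=f(u^k)-\theta\ell(v)+\theta\sigma G .
\]
If $\sigma G\le\delta/8$, then $\theta\sigma G\le h$, and~\eqref{eq:change} follows. If $\sigma G>\delta/8$, then
\[
 \frac1\theta=\frac{p+q/\delta}8=1+5L_1\sigma+\frac{40L_0\sigma^2}\delta\ge5\sigma\Bigl(L_1+\frac{L_0}G\Bigr).
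\]
Hence $\theta\sigma G\le G^2/\bigl(5(L_0+L_1G)\bigr)$, and~\eqref{eq:change} follows from Lemma~\ref{lem:descent}(a).\qedhere
\end{itemize}
\end{proof}

Without function values the method cannot tell whether $y^+$ is better than $u^k$, and the estimate $D_k$ may go up by as much as $h$. The choice of $h$ ensures that the total weight still goes down.

\begin{lemma}[Decrease of the weight]\label{lem:weight}
Every completed iteration satisfies $W_{k+1}(0)\le\frac89W_k(0)$.
\end{lemma}

\begin{proof}
By Gr\"unbaum's inequality, the half-space $E=\{z:\ell(z)<\ell(v)\}$ has $\mu_k(E)\ge1/e$.
\begin{itemize}
\item \emph{Case $\ell(v)\le0$.} The set $C_{k+1}$ is disjoint from $E$, so $W_{k+1}(0)\le(1-1/e)W_k(0)$.
\item \emph{Case $\ell(v)\ge\delta/4$.} Here $\theta\ell(v)\ge2h$, so $D_{k+1}\le D_k-h$. By the log-concavity of $W_k$,
\[
 W_{k+1}(0)\le W_k(-h)\le\frac{W_k(0)^2}{W_k(h)}=\frac89W_k(0).
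\]
\item \emph{Case $0<\ell(v)<\delta/4$.} We have $h\le\delta/p\le\delta/8$. So for $0<t\le\delta/2$ the interval $[t,t+h]$ lies in $(0,\delta]$, where $(\log\omega)'\ge1/h$. Thus $\omega(t+h)\ge e\,\omega(t)$ for such $t$, and
\[
 \frac18=\frac{W_k(h)-W_k(0)}{W_k(0)}\ge(e-1)\,\mu_k\{D_k\le\delta/2\}.
\]
The set $E'=E\cap\{D_k>\delta/2\}$ therefore has $\mu_k(E')\ge\frac1e-\frac1{8(e-1)}>0.29$. On $E'$ we have $D_{k+1}\le\ell<\delta/4<D_k/2$. Since $p\ge8$, this gives $\omega(D_{k+1})\le2^{-8}\omega(D_k)$, and so
\[
 \omega(D_{k+1})\le\omega(D_k+h)-\tfrac{255}{256}\,\omega(D_k)\qquad\text{on }E' .
\]
Outside $E'$ we use $D_{k+1}\le D_k+h$. Integration yields
\[
 W_{k+1}(0)\le\Bigl(\frac98-\frac{255}{256}\cdot0.29\Bigr)W_k(0)\le\frac89W_k(0).\qedhere
\]
\end{itemize}
\end{proof}

\subsection{Final bound}

\begin{theorem}[Upper bound in every dimension]\label{thm:upper}
If $S\ge1$, then for every $d\ge1$
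\[
 \N_d\le8300\,d\log\Bigl(1+\frac{\sqrt{L_0R^2/\eps}+L_1R}d\Bigr).
\]
The bound is attained by a deterministic method that does not use function values.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:one} and then Algorithm~\ref{alg:two} with $N=\lceil8250T\rceil$.
\begin{itemize}
\item \emph{Two bounds on the weight.} Lemmas~\ref{lem:slabs}, \ref{lem:valid} and~\ref{lem:weight} give
\begin{equation}\label{eq:sandwich}
 \omega\bigl(f(u^k)-f^\ast\bigr)\,e^{-9T-k/100}\le W_k(0)\le(8/9)^k\,\omega(\Delta).
\end{equation}
In particular, $W_k(0)=0$ only if $u^k$ is a minimizer. So an early return gives an exact solution.
\item \emph{Range of $\omega$.} By~\eqref{eq:params}, $p\le48\sqrt\nu$ and $q/\eps\le320\nu$. Also,
\[
 \log\frac\Delta\eps=2\sqrt\nu+\log(3\sqrt\nu)+\log\frac S\nu\le4\sqrt\nu+\log\frac S\nu .
\]
Using~\eqref{eq:params} again,
\[
 \log\frac{\omega(\Delta)}{\omega(\eps)}\le p\log\frac\Delta\eps+\frac q\eps\le512\nu+48\nu\log\frac S\nu\le816T .
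\]
\item \emph{Conclusion.} Since $\log(9/8)-1/100>1/10$, inequality~\eqref{eq:sandwich} gives
\[
 \omega\bigl(f(u^N)-f^\ast\bigr)\le e^{825T-N/10}\omega(\eps)\le\omega(\eps).
\]
Hence $f(u^N)-f^\ast\le\eps$. The two stages make at most $8271T+2\le8300T$ calls.\qedhere
\end{itemize}
\end{proof}

\section{Lower bound}\label{sec:lower}

The hard function is a smoothed maximum of affine functions, called \emph{links}, each depending on one coordinate. The links are arranged in $m$ \emph{rounds}. A round shrinks a cube containing the minimizer by a factor of four and costs the method about $d$ calls. Subsections~\ref{sec:reg} and~\ref{sec:cubes} construct the functions, Subsection~\ref{sec:hide} shows that the links are revealed slowly, and Subsection~\ref{sec:lower-main} shows that $m$ can be of order $\log(S/d)$.

\subsection{The regularizer}\label{sec:reg}

\paragraph{Groups and slopes.} Fix integers $m\ge1$ and $1\le n\le d$, and let $M=3md$. Split the indices $1,\dots,M$ into $m$ consecutive rounds of $3d$ indices. Split each round into consecutive \emph{groups}: first one group of $2d$ \emph{guards}, and then $\lceil d/n\rceil$ \emph{blocks} of at most $n$ indices each. The total number of groups is $J=m(1+\lceil d/n\rceil)$. Set
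\[
 w_j=\frac{4^{1-j}R}{\sqrt d}\quad(1\le j\le m+1),\qquad w=w_{m+1}.
\]
An index $k$ in the $s$-th group, $1\le s\le J$, gets the slope $G_k=20^{J-s}\cdot4\eps/w$.

\paragraph{Function on a polytope.} Let
\[
 K=\Bigl\{z\in\R^M:\ z\ge0,\ \sum_{k=1}^M\frac{z_k}{G_k}\le1\Bigr\}.
\]
Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(t)=L_1^{-1}\log(1+L_1t/L_0)$, so that $\Phi''(t)=1/(L_0+L_1t)$. With all subscripts read modulo $M$, put
\[
 a_t=2^{-t}+\frac1M\quad(0\le t<M),\qquad (Bz)_i=\sum_{t=0}^{M-1}a_tz_{i-t},\qquad H(z)=36m\sum_{i=1}^M\Phi\bigl((Bz)_i\bigr).
\]
The function $H$ is smooth near $K$, nonnegative on $K$, and $H(0)=0$. Finally, let
\begin{equation}\label{eq:U}
 U=108m\,\Phi'\bigl(20^J\eps/w\bigr).
\end{equation}

\begin{lemma}[Properties of the regularizer]\label{lem:H}
Let $z,z'\in K$.
\begin{enumerate}
\item[(a)] $\displaystyle\ip{\nabla H(z)-\nabla H(z')}{z-z'}\ge\frac{3m\norm{z-z'}^2}{L_0+L_1\max\{\norm z_\infty,\norm{z'}_\infty\}}$.
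\item[(b)] $0\le\partial_kH(z)\le U$ for all $k$, and the first inequality is strict if $z\ne0$.
\item[(c)] $\partial_kH(z)-\partial_lH(z)\le108m\,(l-k)(\log2)/L_1$ for $k<l$.
\item[(d)] $\partial_kH(z)-\partial_lH(z)\le108m\log(M+1)/L_1$ for all $k,l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\sum_ta_t<3$, on $K$ we have $0\le(Bz)_i\le3\norm z_\infty\le20^J\eps/w$.
\begin{itemize}
\item \emph{Statement (a).} The matrix $B$ is circulant, hence normal, with eigenvalues $\sum_ta_t\zeta^t$, where $\zeta^M=1$. For $\zeta=1$ the eigenvalue exceeds $1$. For $\zeta\ne1$ it equals $(1-2^{-M})/(1-\zeta/2)$, whose modulus is at least $\frac78\cdot\frac23>\frac12$. So $\norm{Bu}\ge\norm u/2$ for all $u$, and
\[
 \ip{\nabla^2H(z)u}u=36m\sum_i\frac{(Bu)_i^2}{L_0+L_1(Bz)_i}\ge\frac{3m\norm u^2}{L_0+L_1\norm z_\infty}.
\]
Integrate this along $[z,z']$.
\item \emph{Statement (b).} This follows from the formula
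\begin{equation}\label{eq:dH}
 \partial_kH(z)=36m\sum_{t=0}^{M-1}a_t\,\Phi'\bigl((Bz)_{k+t}\bigr).
\end{equation}
\item \emph{Statements (c) and (d).} We have $a_t\le2a_{t+1}$ for all $t$ modulo $M$, and $a_t\le(M+1)a_{t'}$ for all $t,t'$. As $z\ge0$, this gives $(Bz)_i\le2(Bz)_{i+1}$ and $(Bz)_i\le(M+1)(Bz)_{i'}$ for all $i,i'$. Now compare the sums~\eqref{eq:dH} for $k$ and $l$ term by term, using $\Phi'(cs)\le\Phi'(s)+(\log c)/L_1$ for $c\ge1$ and $s\ge0$.\qedhere
\end{itemize}
\end{proof}

\subsection{A chain on nested cubes}\label{sec:cubes}

A \emph{configuration} consists of the following data. In each round, the $d$ block indices are matched bijectively with the $d$ coordinates. Each block index $k$ also has a sign $\xi_k\in\{-1,1\}$ and an offset $\beta_k\ge0$.

Starting from $c^1=0$, define the links $y_k$ of round $j$ and the next center $c^{j+1}$ as follows. The guards are the $2d$ functions $\pm(x_i-c^j_i)-w_j$, in a fixed order. For a block index $k$ matched with the coordinate $i$, set
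\[
 y_k(x)=\xi_k(x_i-c^j_i)+\frac{w_j}2-\beta_k,\qquad c^{j+1}_i=c^j_i-\frac34\xi_kw_j .
\]
The function of the configuration is
\begin{equation}\label{eq:f}
 f(x)=\max_{z\in K}\bigl\{\ip{y(x)}z-H(z)\bigr\},\qquad y(x)=\bigl(y_1(x),\dots,y_M(x)\bigr).
\end{equation}
By Lemma~\ref{lem:H}(a), the maximizer $z(x)$ is unique. We call the link $k$ \emph{active} at $x$ if $z_k(x)>0$. The Karush--Kuhn--Tucker conditions give a number $\lambda=\lambda(x)\ge0$ such that
\begin{equation}\label{eq:kkt}
 y_k(x)\le\frac\lambda{G_k}+\partial_kH\bigl(z(x)\bigr)\quad\text{for all $k$, with equality for active $k$.}
\end{equation}

\begin{lemma}[Membership in the class]\label{lem:class}
For every configuration, $f\in\mathcal P^d_{\rm R}$ and $f^\ast=0$.
\end{lemma}

\begin{proof}\leavevmode
\begin{itemize}
\item \emph{Minimizer.} The cubes $Q_j=c^j+[-w_j,w_j]^d$ are nested, and all links of round $j$ are nonpositive on $Q_{j+1}$. So $x^\ast=c^{m+1}$ satisfies $y(x^\ast)\le0$ and $\norm{x^\ast}\le\sqrt d\,w_1=R$. Since $H\ge0$, we get $f(x^\ast)\le0$. Taking $z=0$ in~\eqref{eq:f} shows that $f\ge0$.
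\item \emph{Gradient.} Write $y(x)=Vx+y(0)$. Each row of $V$ is a signed coordinate vector, and each coordinate occurs in $3m$ rows, so $V^\top V=3mI$. By Danskin's theorem, $f$ is convex and differentiable, with $\nabla f(x)=V^\top z(x)$.
\item \emph{No cancellation.} If $k$ is active at $x$, then~\eqref{eq:kkt} and Lemma~\ref{lem:H}(b) give $y_k(x)>0\ge y_k(x^\ast)$. Hence in every active link on the coordinate $i$, the coefficient of $x_i$ has the sign of $x_i-x_i^\ast$. Therefore
\begin{equation}\label{eq:nocancel}
 \norm{z(x)}_\infty\le\norm{V^\top z(x)}_\infty\le\norm{\nabla f(x)} .
\end{equation}
\item \emph{Smoothness.} Let $z=z(x)$, $z'=z(x')$ and $L=L_0+L_1\max\{\norm{\nabla f(x)},\norm{\nabla f(x')}\}$. Then
\begin{align*}
 \norm{\nabla f(x)-\nabla f(x')}^2&\le3m\norm{z-z'}^2\le L\,\ip{\nabla H(z)-\nabla H(z')}{z-z'}\\
 &\le L\,\ip{y(x)-y(x')}{z-z'}=L\,\ip{x-x'}{\nabla f(x)-\nabla f(x')} .
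\end{align*}
The second step uses Lemma~\ref{lem:H}(a) and~\eqref{eq:nocancel}. The third adds the first-order optimality inequalities for $z$ and $z'$. The Cauchy--Schwarz inequality now shows that $f\in\F^d_{L_0,L_1}$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}[Chain property]\label{lem:chain}
Let $w\ge2U$, and suppose that $y_k(x)\ge w_j/4$ for an index $k$ in a block of round $j$. Then:
\begin{enumerate}
\item[(a)] $f(x)\ge2\eps$;
\item[(b)] no link of a later group is active at $x$;
\item[(c)] an active link $l$ of the same block satisfies $y_k(x)-y_l(x)\le\partial_kH(z(x))-\partial_lH(z(x))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $w_j/4\ge w\ge2U$.
\begin{itemize}
\item \emph{Statement (a).} At the vertex of $K$ with $z_k=G_k$, Lemma~\ref{lem:H}(b) gives $H\le UG_k$. Hence $f(x)\ge G_k(w-U)\ge G_kw/2\ge2\eps$.
\item \emph{Statement (b).} Let $\rho=\norm{x-c^j}_\infty$. One of the guards of round $j$ has the value $\rho-w_j$ at $x$. Among this guard and the link $k$, let $k'$ be the one with the larger value, and call this value $Y$. Then $Y\ge w_j/4\ge2U$, and~\eqref{eq:kkt} gives $\lambda\ge G_{k'}(Y-U)\ge G_{k'}Y/2$.

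Let $l$ lie in a later group than $k$. Then $G_{k'}\ge20G_l$, so $\lambda/G_l\ge10Y$. Since the cubes are nested, $y_l$ has the form $\pm(x_i-t)-\beta$ with $|t-c^j_i|\le w_j$ and $\beta\ge0$. Therefore
\[
 y_l(x)\le\rho+w_j\le Y+2w_j\le9Y<\lambda/G_l ,
\]
and equality in~\eqref{eq:kkt} is impossible for $l$.
\item \emph{Statement (c).} Subtract the equality~\eqref{eq:kkt} for $l$ from the inequality for $k$, and use $G_k=G_l$.\qedhere
\end{itemize}
\end{proof}

\subsection{Hiding the links}\label{sec:hide}

Neither $K$ nor $H$ depends on the configuration. If all links active at $x$ lie in an index set $I$, then $z(x)$ is also the unique maximizer over the face $\{z\in K:z_l=0\text{ for }l\notin I\}$. In that case \emph{the oracle answer at $x$ can be computed from the links in $I$ alone}.

\begin{proposition}[Deterministic methods]\label{prop:det}
Let $b>0$ and $w\ge\max\{2U,nb\}$. Suppose that
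\begin{equation}\label{eq:D}
 \partial_kH(z)-\partial_lH(z)<b\,(l-k)\qquad\text{for all }z\in K\text{ and }k<l .
\end{equation}
Then $\N_d\ge md$.
\end{proposition}

\begin{proof}
Take a method with fewer than $md$ calls, and treat its output as one more query. In each block, use the offsets $0,b,2b,\dots$ in the order of the indices. The rest of the configuration is chosen during the run, one block index per query.
\begin{itemize}
\item \emph{Choice of a link.} Given a query $x$, let $k$ be the first unassigned block index, and let $j$ be its round. The center $c^j$ is already determined. Among the coordinates not yet used in this round, match $k$ with one that maximizes $|x_i-c^j_i|$. Choose $\xi_k$ so that $\xi_k(x_i-c^j_i)=|x_i-c^j_i|$.
\item \emph{Consistency.} We have $y_k(x)\ge w_j/2-nb\ge w_j/4$. However the configuration is completed, every $l>k$ in the same block has $y_l(x)\le y_k(x)-b(l-k)$. By Lemma~\ref{lem:chain}(b), (c) and~\eqref{eq:D}, no link $l>k$ is active. The answer at $x$ is thus the same for all completions, and we return it.
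\item \emph{Conclusion.} After the last query, complete the configuration arbitrarily. The resulting function lies in $\mathcal P^d_{\rm R}$, agrees with all answers, and satisfies $f(\hat x)-f^\ast\ge2\eps$ by Lemma~\ref{lem:chain}(a).\qedhere
\end{itemize}
\end{proof}

Against a randomized method the configuration must be drawn in advance. The method can then meet the links of a block in any order, which is why we need a stronger condition on $H$.

\begin{proposition}[Randomized methods]\label{prop:rand}
Let $b>0$ and $w\ge\max\{2U,nb\}$. Suppose that
\begin{equation}\label{eq:R}
 \partial_kH(z)-\partial_lH(z)<b\qquad\text{for all }z\in K\text{ and all }k,l .
\end{equation}
Then $1+\N_d^{\rm rand}\ge md/72$.
\end{proposition}

\begin{proof}\leavevmode
\begin{itemize}
\item \emph{Random configuration.} Fix the matchings. Give each block index $k$ a column of $n$ cells, numbered $0,\dots,n-1$. All cells are independent. Each equals $1$ or $-1$ with probability $1/(2n)$ each, and $0$ otherwise. If the first nonzero cell of column $k$ has number $t$, let $\xi_k$ be its value and $\beta_k=tb$. For a zero column, let $\xi_k=1$ and $\beta_k=nb$. It suffices to bound the probability of success, over the cells, of a method with $N$ calls and a fixed seed. We treat its output as query number $N+1$.
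\item \emph{Opening cells.} We answer the queries by opening cells, in increasing order within each column. A column is \emph{finished} when a nonzero cell or all of its cells have been opened. Its sign and offset are then known.

Given a query $x$, consider the first block with an unfinished column. If it lies in round $j$, then $c^j$ and all links of earlier groups are known. To an unfinished column $k$ of this block, with coordinate $i$ and $t_k$ opened cells, assign the score
\[
 s_k=|x_i-c^j_i|+\frac{w_j}2-t_kb .
\]
Then $y_k(x)\le s_k$ and $s_k\ge w_j/4$. Open the next cell of the column with the highest score, breaking ties by index. Call it a \emph{hit} if its value is the sign of $x_i-c^j_i$, where zero has sign $1$. Repeat this step, passing to the next block when one is finished, until there is a hit or all $md$ columns are finished. After a hit, open one more cell in every unfinished column of the block of the hit.
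\item \emph{The opened cells determine the answer.} This is clear if all columns are finished. After a hit in column $k$, the value $y_k(x)$ equals the highest score just before the hit, so $y_k(x)\ge w_j/4$. Because of the extra cells, every column $l$ of the block that is still unfinished has $y_l(x)\le y_k(x)-b$. By Lemma~\ref{lem:chain} and~\eqref{eq:R}, only known links are active at $x$, and $f(x)\ge2\eps$.
\item \emph{Few nonzero cells are opened.} By the previous step, the choice of the next cell always depends only on the cells opened so far. Conditionally on them, the next cell has its original law. Until the hit, each opened nonzero cell is a hit with probability $1/2$, so a query opens at most two such cells in expectation, including the hit. After the hit it opens at most $n$ cells, each nonzero with probability $1/n$. The total number $Z$ of opened nonzero cells therefore satisfies $\mathbb EZ\le3(N+1)$.
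\item \emph{Conclusion.} If $f(\hat x)\le\eps$, the last query has no hit. Then all columns are finished, and $Z$ is the number of nonzero columns. A column is zero with probability $(1-1/n)^n\le1/e$. By Markov's inequality, more than $3md/4$ columns are zero with probability at most $4/(3e)<1/2$. Hence
\[
 \mathbb P\{f(\hat x)\le\eps\}\le\frac12+\mathbb P\Bigl\{Z\ge\frac{md}4\Bigr\}\le\frac12+\frac{12(N+1)}{md}.
\]
This is less than $2/3$ unless $N+1\ge md/72$.\qedhere
\end{itemize}
\end{proof}

\subsection{Main lower bound}\label{sec:lower-main}

Both propositions require $w\ge\max\{2U,nb\}$. For the $L_1$ term and fixed $m$, this asks $L_1w$ to dominate both the number of blocks $d/n$ and their size $n$. Blocks of size $\sqrt d$ balance the two requirements, and they lead to a radius of order $\sqrt d\,w\approx d/L_1$.

\begin{lemma}[Choice of the block size]\label{lem:choice}
Let $L_0R^2\ge\eps$, let $m\ge1$ be an integer, and put $\Gamma=2^{24}$.
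\begin{enumerate}
\item[(a)] If $S_0\ge\Gamma^md$, then $\N_d\ge md$ and $1+\N_d^{\rm rand}\ge md/72$.
\item[(b)] If $L_1R\ge\Gamma^md$, then $\N_d\ge md$.
\item[(c)] If $L_1R\ge\Gamma^md\sqrt{\log(ed)}$, then $1+\N_d^{\rm rand}\ge md/72$.
\end{enumerate}
\end{lemma}

Up to constants, part~(a) is the lower bound of \citet{obozov}. We include it because it follows from the same family in a few lines.

\begin{proof}\leavevmode
\begin{itemize}
\item \emph{Part (a).} Take $n=d$ and $b=2U$, so that $J=2m$. Conditions~\eqref{eq:D} and~\eqref{eq:R} hold by Lemma~\ref{lem:H}(b). From~\eqref{eq:U} and $\Phi'(t)\le t/L_0$,
\[
 \frac{2U}w\le\frac{nb}w\le\frac{216\,md\cdot400^m\eps}{L_0w^2}=\frac{216\,m\cdot6400^md^2}{S_0^2}\le1 .
\]
Both propositions apply.
\item \emph{Parameters for (b) and (c).} Let $\Lambda=1$ in~(b) and $\Lambda=\log(ed)$ in~(c). Then $1\le\Lambda\le d$ and $L_1R\ge\Gamma^md\sqrt\Lambda$. Take
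\[
 n=\bigl\lceil\sqrt{d/\Lambda}\,\bigr\rceil,\qquad b=\frac{216m^2\Lambda}{L_1}.
\]
Lemma~\ref{lem:H}(c) gives~\eqref{eq:D}. In part~(c) we have $\log(M+1)\le\log(4md)<2m\Lambda$, so Lemma~\ref{lem:H}(d) gives~\eqref{eq:R}.
\item \emph{Size of the smallest cube.} Since $L_1w=L_1R/(4^m\sqrt d)$, the assumption on $L_1R$ implies
\begin{equation}\label{eq:w}
 L_1w\ge2^{22m}\sqrt{d\Lambda},\qquad L_1w\ge2^{10m}\sqrt{L_1R}.
\end{equation}
As $n\le2\sqrt{d/\Lambda}$, we get $L_1nb\le432m^2\sqrt{d\Lambda}\le L_1w$.
\item \emph{Bound on $U$.} We have $J\le m(2+d/n)\le3m\sqrt{d\Lambda}$. Also, $L_1w\ge1$ and $L_0R^2\ge\eps$ give $L_1\eps/(L_0w)\le(L_1R)^2$. Using $\log20<3$ and $\log(1+t^2)\le2\sqrt t$, we obtain
\begin{align*}
 2L_1U&=216m\log\Bigl(1+20^J\frac{L_1\eps}{L_0w}\Bigr)\le216m\bigl(3J+2\sqrt{L_1R}\bigr)\\
 &\le1944m^2\sqrt{d\Lambda}+432m\sqrt{L_1R}.
\end{align*}
By~\eqref{eq:w}, each of the last two terms is at most $L_1w/2$. So $w\ge2U$, and Propositions~\ref{prop:det} and~\ref{prop:rand} give~(b) and~(c).\qedhere
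\end{itemize}
\end{proof}

\begin{theorem}[Lower bound in every dimension]\label{thm:lower}
If $L_0R^2\ge\eps$, then for every $d\ge1$
\begin{align*}
 1+\N_d&\ge2^{-33}\,d\log\Bigl(1+\frac{\sqrt{L_0R^2/\eps}+L_1R}d\Bigr),\\
 1+\N_d^{\rm rand}&\ge2^{-33}\,d\log\Bigl(1+\frac{\sqrt{L_0R^2/\eps}+L_1R/\sqrt{\log(e+L_1R)}}d\Bigr).
\end{align*}
\end{theorem}

\begin{proof}
For the first bound, let $N=\N_d$ and $s\in\{S_0,L_1R\}$. For the second, let $N=\N_d^{\rm rand}$ and $s\in\{S_0,L_1R/\sqrt{\log(e+L_1R)}\}$. Since $T_d$ is subadditive and $288\,\Gamma<2^{33}$, it suffices to prove
\[
 T_d(s)\le144\,\Gamma(1+N).
\]
For $s<\Gamma$ this follows from~\eqref{eq:T}, so let $s\ge\Gamma$.
\begin{itemize}
\item \emph{Dimension and number of rounds.} Put $d'=\min\{d,\lfloor s/\Gamma\rfloor\}\ge1$, and let $m\ge1$ be the largest integer with $\Gamma^md'\le s$. Then Lemma~\ref{lem:choice} applies in dimension $d'$. For its part~(c), note that $ed'\le s\le L_1R$, so $\log(ed')\le\log(e+L_1R)$. The complexities are monotone in the dimension, so $1+N\ge md'/72$.
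\item \emph{Comparison with $T_d(s)$.} If $d'=d$, then $T_d(s)\le d\log(1+\Gamma^{m+1})\le2\Gamma md'$. Otherwise $d'\ge s/(2\Gamma)$, and $T_d(s)\le s\le2\Gamma md'$. In both cases $T_d(s)\le144\,\Gamma(1+N)$.\qedhere
\end{itemize}
\end{proof}

Since $T_d(S)\ge\log2$ for $S\ge1$, Theorems~\ref{thm:upper} and~\ref{thm:lower} prove~\eqref{eq:main}.

\begin{corollary}[Randomized complexity]\label{cor:rand}
Let $L_0R^2\ge\eps$. If $d\le L_1R/\log(e+L_1R)$ or $L_1R\le S_0$, then $1+\N_d^{\rm rand}=\Theta\bigl(T_d(S)\bigr)$.
\end{corollary}

\begin{proof}
In the first case, $s=L_1R/\sqrt{\log(e+L_1R)}$ satisfies $L_1R/d\le(s/d)^2$, so $T_d(S)\le T_d(S_0)+2T_d(s)$. In the second case, $T_d(S)\le2T_d(S_0)$. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\section{Conclusion and open questions}\label{sec:conclusion}

For $L_0R^2\ge\eps$, the deterministic oracle complexity of convex $(L_0,L_1)$-smooth minimization depends, up to absolute constants, on just two numbers: the dimension $d$ and $S=\sqrt{L_0R^2/\eps}+L_1R$. It satisfies $1+\N_d=\Theta\bigl(d\log(1+S/d)\bigr)$, with or without access to function values. We leave three questions open.

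\begin{itemize}
\item \emph{Randomized methods in intermediate dimension.} The order $T_d(S)$ is correct for randomized methods under the conditions of Corollary~\ref{cor:rand}, and in sufficiently high dimension by \citet{partI}. In between, our bounds differ by a factor $O\bigl(\sqrt{\log(e+L_1R)}\bigr)$. It comes from using Lemma~\ref{lem:H}(d) in place of Lemma~\ref{lem:H}(c).
\item \emph{Arithmetic cost.} Our method computes integrals and centroids of log-concave measures exactly. Can the same number of calls be reached with gradients only and $O(d^2)$ operations per iteration?
\item \emph{Bounded initial optimality gap.} Our hard functions have a large initial gap. Under the additional condition $f(x^0)-f^\ast\le4\eps$, we do not have matching bounds in every dimension.
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem[Braun et al.(2017)]{braun}
G.~Braun, C.~Guzm\'an, and S.~Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. \emph{IEEE Transactions on Information Theory}, 63:4709--4724, 2017.

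\bibitem[Gorbunov et al.(2025)]{gorbunov}
E.~Gorbunov, N.~Tupitsa, S.~Choudhury, A.~Aliev, P.~Richt\'arik, S.~Horv\'ath, and M.~Tak\'a\v c. Methods for convex $(L_0,L_1)$-smooth optimization: clipping, acceleration, and adaptivity. In \emph{ICLR}, 2025.

\bibitem[Guzm\'an and Nemirovski(2015)]{guzman}
C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 31:1--14, 2015.

\bibitem[Levin(1965)]{levin}
A.~Yu.~Levin. On an algorithm for the minimization of convex functions. \emph{Soviet Mathematics Doklady}, 6:286--290, 1965.

\bibitem[Lobanov(2026)]{lobanov}
A.~Lobanov. A few accelerated algorithms for convex optimization under $(H_0,H_1)$-smoothness. arXiv:2608.04884, revised version, 2026.

\bibitem[Lov\'asz and Vempala(2007)]{lovasz}
L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30:307--358, 2007.

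\bibitem[Nemirovsky and Yudin(1983)]{ny}
A.~S.~Nemirovsky and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Newman(1965)]{newman}
D.~J.~Newman. Location of the maximum on unimodal surfaces. \emph{Journal of the ACM}, 12:395--398, 1965.

\bibitem[Obozov and Gasnikov(2026)]{obozov}
M.~Obozov and A.~Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.

\bibitem[Pr\'ekopa(1973)]{prekopa}
A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34:335--343, 1973.

\bibitem[Rudomanov et al.(2026a)]{partI}
M.~Rudomanov, I.~Fomin, A.~V.~Gasnikov, and F.~S.~Stonyakin. Descending Everest, Part I: Oracle complexity of convex optimization under $(L_0,L_1)$-smoothness. arXiv:2610.21461, first and revised versions, 2026.

\bibitem[Rudomanov et al.(2026b)]{partIV}
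M.~Rudomanov, I.~Fomin, A.~V.~Gasnikov, and F.~S.~Stonyakin. Descending Everest, Part IV: Oracle complexity of convex stochastic optimization under $(L_0,L_1)$-smoothness. arXiv:2612.10111, 2026.

\bibitem[\v Sid\'ak(1967)]{sidak}
Z.~\v Sid\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{Journal of the American Statistical Association}, 62:626--633, 1967.

\bibitem[Tyurin(2025)]{tyurin}
A.~Tyurin. Near-optimal convergence of accelerated gradient methods under generalized and $(L_0,L_1)$-smoothness. arXiv preprint, 2025.

\bibitem[Vankov et al.(2025)]{vankov}
D.~Vankov, A.~Rodomanov, A.~Nedi\'c, L.~Sankar, and S.~U.~Stich. Optimizing $(L_0,L_1)$-smooth functions by gradient methods. In \emph{ICLR}, 2025.

\bibitem[Zhang et al.(2020)]{zhang}
J.~Zhang, T.~He, S.~Sra, and A.~Jadbabaie. Why gradient clipping accelerates training: a theoretical justification for adaptivity. In \emph{ICLR}, 2020.

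\end{thebibliography}

\appendix
\section{Auxiliary inequalities}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
By \citet[Lemma~A.1(c)]{partI}, or \citet[Lemma~2.5]{vankov} in the $C^2$ case, every $f\in\F^d_{L_0,L_1}$ satisfies, with $g=\nabla f(y)$ and $t=\norm{z-y}$,
\[
 f(z)-f(y)-\ip g{z-y}\le(L_0+L_1\norm g)\frac{e^{L_1t}-1-L_1t}{L_1^2}\le(L_0+L_1\norm g)\,\frac{t^2e^{L_1t}}2 .
\]
\begin{itemize}
\item \emph{Statement (a).} Take $z=y^+$. Then $L_1t\le1/4$, and it remains to note that $\frac14-\frac{e^{1/4}}{32}>\frac15$.
\item \emph{Statement (b).} Use the inequality with base point $x^\ast$ and $t=\norm{y-x^\ast}$. Since $s^2/2\le e^s$ for $s\ge0$,
\[
 f(y)-f^\ast\le\frac{L_0t^2}2e^{L_1t}\le\eps\exp\Bigl(t\sqrt{L_0/\eps}+L_1t\Bigr)=\eps\,e^{St/R}.\qedhere
\]
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slabs}]
Let $P=P_k-x^\ast$, which is symmetric about the origin. Put $s=\sigma/3$ and $a=R^2/(ds^2)$, so that $\tau^2=(1+a)s^2$.
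\begin{itemize}
\item \emph{Shift.} By the symmetry of $P$,
\[
 \gamma(P_k)=e^{-\norm{x^\ast}^2/(2\tau^2)}\int_P\cosh\frac{\ip{x^\ast}u}{\tau^2}\,d\gamma(u)\ge(1+a)^{-d/2}\,\gamma(P).
\]
Here we used $R^2/\tau^2=da/(1+a)\le d\log(1+a)$.
\item \emph{Change of variance.} Let $\gamma'$ be the centered Gaussian measure with covariance $s^2I$. Comparing densities gives $\gamma(P)\ge(s/\tau)^d\gamma'(P)=(1+a)^{-d/2}\gamma'(P)$.
\item \emph{Slabs.} Under $\gamma'$, each slab has a half-width of three standard deviations, so its measure exceeds $0.997>e^{-1/100}$. By \v Sid\'ak's inequality, $\gamma'(P)\ge e^{-k/100}$.
\item \emph{Conclusion.} With $t=S/d$ we have $a=9S^2/(d\nu)=9\max\{t,t^2\}$, so $1+a\le(1+t)^9$. Hence $\gamma(P_k)\ge(1+a)^{-d}e^{-k/100}\ge e^{-9T-k/100}$.\qedhere
\end{itemize}
\end{proof}

\end{document}
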